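\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\prd}{prd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Wm}[1]{W^{#1}_{\mathrm{mix}}}
\newcommand{\U}{\mathcal{U}}

\title{ReLU Network and Two-Dimensional CNN Approximation in Korobov Norms: Exact Thresholds and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines in which Korobov norms, that is, Sobolev norms of dominating mixed smoothness, ReLU networks can approximate. For $1<p<\infty$ and $D\ge2$, we prove that deep ReLU networks, and two-dimensional (2D) convolutional neural networks (CNNs) on images with $D$ pixels, are dense in $\Wm{s,p}([0,1]^D)$ if and only if $s<1/p+(1-1/p)/D$. With one hidden layer the condition is $s<(1+1/p)/D$. For $D\ge3$, depth therefore decides whether approximation is possible at all. We identify the closure of both classes for every fractional smoothness vector. Below the deep threshold, we convert any network that approximates uniformly into one that approximates in the Korobov norm. For targets of mixed smoothness $r$ and $p\ge2$, this gives 2D CNNs of size $P$ with error $\mathcal O((P^{-1}\log^{D-1}P)^{r-s})$. Under continuous weight selection the power of $P$ is optimal, and for $p=2$ so is the logarithm. Without continuity the optimal power doubles.
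\end{abstract}

\section{Introduction}

Deep neural networks are routinely applied to inputs with many coordinates, such as the pixels of an image. One explanation for their success is that they exploit mixed smoothness, under which the dimension enters approximation rates only through logarithms and constants. Korobov spaces are the standard model of this kind of smoothness \cite{BG,DTU}.

Rates for Korobov functions and related classes have been proved for fully connected ReLU networks \cite{MD,Suz,BB,DN,YL,YF}. Following the universality theorem of Zhou \cite{Zhou}, they have also been proved for one-dimensional CNNs \cite{MZ,LZ}. Fang, Shi, Xu and Zhou \cite{FSXZ} treated 2D CNNs with small kernels and zero padding, with the error measured in $L^p$. They left open the extension to Sobolev and Korobov-type norms, and identified stable product networks as the difficulty. They also left open the case of periodic padding.

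In all these results the target has mixed smoothness, but nothing is said about the mixed smoothness of the network. This matters because the error bounds for sparse grid sampling and quasi-Monte Carlo rules, which control a residual by its values at few points, require a mixed norm of the residual \cite{DTU,MR}. It is known that kinks can destroy mixed smoothness of order one \cite{Owen,GKS}. The question is how much mixed smoothness a network can retain when its kinks are placed as well as possible. We answer it exactly.

Our contributions are the following.
\begin{enumerate}
\item \textbf{Exact thresholds.} In the norm with smoothness $s_i\in(0,1)$ in the $i$-th variable, deep ReLU networks and 2D CNNs are dense if and only if
\[
\sum_{i=1}^D\Big(s_i-\frac1p\Big)_+<1-\frac1p .
\]
When this fails, we describe their closure. The obstruction applies to every piecewise linear architecture of any size.

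\item \textbf{Universality depends on depth.} For one hidden layer the condition is $\sum_i s_i<1+1/p$. For example, in $\Wm{1/2,2}$ two hidden layers are universal in every dimension, whereas one hidden layer approximates only sums of functions of two variables.

\item \textbf{Stable constructions and optimal rates.} Below the threshold, any uniform approximant can be converted into an approximant in the Korobov norm. This gives stable product networks, and 2D CNNs with optimal rate exponents in Korobov norms and in $W^{1,p}$. The constructions work with zero or periodic padding.
\end{enumerate}

Two ideas drive the proofs. First, the top mixed derivative of a continuous piecewise linear function cannot be concentrated at finitely many points. At best it is concentrated on line segments, and this fixes the threshold. The usual product networks, including that of \cite{FSXZ}, concentrate it on hyperplanes and fail as early as shallow networks do. Interpolation on a suitable simplicial mesh attains the best case. Second, the interpolant of an arbitrary network on an exponentially fine mesh can be computed \emph{exactly} by a network of comparable size. Exactness is needed because one badly oriented kink, however small, makes the norm infinite.

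Section \ref{sec:pre} introduces the networks and norms. Section \ref{sec:main} states the results and compares them with earlier work. Section \ref{sec:proof} derives them from four propositions, and Section \ref{sec:con} concludes. The appendices contain basic constructions, the proofs of the propositions, and technical lemmas.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
Throughout, $D\ge2$, $\Omega=[0,1]^D$, $[D]=\{1,\dots,D\}$ and $1<p<\infty$. We write $\sigma(t)=t_+=\max\{t,0\}$, $\|\cdot\|_p$ for the $L^p$ norm, and $|\cdot|_q$ for the $\ell^q$ norm of a vector. For $u\subset[D]$, $x_u=(x_i)_{i\in u}$. For $m\in\N$ we put $\eta=2^{-m}$ and $\Gamma_\eta=\Omega\cap\eta\Z^D$. Positive constants $C,c$ and those in $\mathcal O(\cdot)$ depend only on $D$, $p$ and the smoothness parameters, unless stated otherwise. A function is \emph{continuous piecewise linear} (CPWL) if it is continuous and is affine on each cell of a finite hyperplane arrangement.

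\subsection{ReLU Networks and 2D CNNs}
A \emph{network} of depth $L$ is a map $A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1$, where the $A_j$ are affine and $\sigma$ acts componentwise. Let $\mathcal N_L$ be the linear space of real functions on $\Omega$ computed by networks of depth $L$ and arbitrary width.

For CNNs we use the model of \cite{FSXZ}. Here $D=d^2$ and $x\in\Omega$ is a $d\times d$ image with one channel. A layer with kernel size $2k+1\ge3$ maps a tensor $X$ to the tensor with entries
\[
\sigma\Big(b_{q'}+\sum_q\sum_{\alpha,\beta=-k}^kK_{q',q,\alpha,\beta}\,X_{q,i+\alpha,j+\beta}\Big),\qquad 1\le i,j\le d,
\]
where $q,q'$ index channels. Outside the image, $X$ is extended by zero or periodically. A \emph{2D CNN} is a composition of such layers followed by a real-valued affine readout.

In both models an \emph{architecture} specifies which parameters may be nonzero, and its \emph{size} is their number. Both models compute CPWL functions.

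\subsection{Korobov Norms}
For $r\in\N$, the space $\Wm{r,p}$ has the norm $\|f\|_{r,p}^p=\sum_{|\alpha|_\infty\le r}\|\partial^\alpha f\|_p^p$. Its elements are continuous. Those that vanish on $\partial\Omega$ form the Korobov space $X^{r,p}(\Omega)$ of \cite{BG,FSXZ}.

Fractional orders are defined by mixed differences. For $u\subset[D]$ and $a\in(0,1]^u$, let
\[
\Delta^u_af(x)=\sum_{v\subset u}(-1)^{|u|-|v|}f\Big(x+\sum_{i\in v}a_ie_i\Big),\qquad \omega_u(f,a)=\|\Delta_a^uf\|_{L^p(\Omega_a)},
\]
where $e_i$ is the $i$-th unit vector and $\Omega_a=\{x\in\Omega:x_i+a_i\le1\text{ for }i\in u\}$. For $\bm s\in(0,1)^D$, the space $\Wm{\bm s,p}$ consists of the functions for which
\begin{equation}\label{eq:norm}
\|f\|_{\bm s,p}^p=\sum_{u\subset[D]}\int_{(0,1)^u}\omega_u(f,a)^p\prod_{i\in u}a_i^{-1-ps_i}\,da
\end{equation}
is finite. The term $u=\emptyset$ is $\|f\|_p^p$. We write $s$ for $\bm s=(s,\dots,s)$. This is the tensor product of the univariate Sobolev--Slobodeckij norms, or equivalently the mixed Besov norm with both indices equal to $p$. In particular, the norm of $\prod_if_i(x_i)$ is the product of the univariate norms. For $p=2$ we obtain the Hilbert space $H^s_{\mathrm{mix}}$. Since $\omega_u(f,a)\le\|f\|_{1,p}\prod_{i\in u}a_i$, every integer order norm dominates every fractional one.

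We also use the mixed Lipschitz constant $M(f)$. It is the least $M$ such that
\begin{equation}\label{eq:M}
|\Delta_a^uf(x)|\le M\prod_{i\in u}a_i\qquad\text{for all }u\subset[D],\ a\in(0,1]^u,\ x\in\Omega_a .
\end{equation}
It is finite for products of univariate Lipschitz functions.

Finally, let $\U$ be a family of subsets of $[D]$ that is closed under taking subsets. We denote by $V(\U)$ the space of $f\in\Wm{\bm s,p}$ of the form $f(x)=\sum_{u\in\U}f_u(x_u)$ with $f_u\in L^p$.

\section{Main Results}\label{sec:main}

The groups of variables that a network can couple at finite norm turn out to be
\[
\U_{\rm deep}=\Big\{u\subset[D]:\sum_{i\in u}\Big(s_i-\frac1p\Big)_+<1-\frac1p\Big\},\qquad
\U_{\rm sh}=\Big\{u\subset[D]:\sum_{i\in u}s_i<1+\frac1p\Big\}.
\]
By the closure of a class of functions in $\Wm{\bm s,p}$ we mean the closure of the set of its members of finite norm.

\begin{theorem}\label{thm:closure}
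Let $1<p<\infty$ and $\bm s\in(0,1)^D$.
\begin{itemize}
\item[(a)] Each of the following classes has closure $V(\U_{\rm deep})$ in $\Wm{\bm s,p}$: all CPWL functions; $\mathcal N_L$ for any fixed $L\ge2$; and, if $D=d^2$, all 2D CNNs with a fixed kernel size and either padding.
\item[(b)] The closure of $\mathcal N_1$ in $\Wm{\bm s,p}$ is $V(\U_{\rm sh})$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:thr}
Let $0<s<1$, and put
\[
s_{\rm deep}=\frac1p+\frac{1-1/p}{D},\qquad s_{\rm sh}=\frac{1+1/p}{D}.
\]
The classes in Theorem \ref{thm:closure}(a) are dense in $\Wm{s,p}$ if and only if $s<s_{\rm deep}$. The class $\mathcal N_1$ is dense if and only if $s<s_{\rm sh}$. At or above the respective threshold, and hence in every Korobov norm of positive integer order, no nonzero $f\in X^{r,p}(\Omega)$ is a limit of functions from the class.
\end{corollary}

\begin{remark}[Dependence on the dimension]
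The deep threshold exceeds $1/p$ in every dimension, while the shallow threshold tends to zero. The range $s>1/p$ is the one in which $\Wm{s,p}$ embeds in $C(\Omega)$, so that sampling and quadrature bounds apply \cite{DTU}. Deep networks are always universal in part of this range. For $D\ge p+1$, shallow networks are universal in none of it.
\end{remark}

The second theorem turns accuracy at grid points into accuracy in the Korobov norm.

\begin{theorem}\label{thm:transfer}
Assume $[D]\in\U_{\rm deep}$. There are $\theta\in(0,1)$ and $C$ with the following property. For each network $G$ of depth $L$ and size $P$ and each $m\in\N$, there is a network $G^\sharp$ such that, with $\eta=2^{-m}$,
\begin{equation}\label{eq:transfer}
\|f-G^\sharp\|_{\bm s,p}\le C\Big(\eta^\theta M(f)+\eta^{-D}\max_{\Gamma_\eta}|f-G|\Big)
\end{equation}
whenever $M(f)<\infty$. Its depth is $L+\mathcal O(m+D)$ and its size is $(D+1)(P+L)+\mathcal O(D^2m)$, where the implied constants are absolute.
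\end{theorem}

\begin{remark}[Stable products]
Let $G$ be a standard product network with uniform error $\eta^{D+1}$. Then $G^\sharp$ approximates $x_1\cdots x_D$ to accuracy $\epsilon$ in $\Wm{s,p}$ with size $\mathcal O(\log(1/\epsilon))$, for any $s<s_{\rm deep}$. The unmodified product network of \cite{FSXZ} has infinite norm as soon as $s\ge s_{\rm sh}$; see Remark \ref{rem:tree}.
\end{remark}

The third theorem gives the rates below the threshold. A weight selection is called continuous if the parameters of a fixed architecture depend continuously on the target.

\begin{theorem}\label{thm:rate}
Let $D=d^2\ge4$, $r\in\N$, $2\le p<\infty$ and $0<s<s_{\rm deep}$. Fix a kernel size and either padding. For all sufficiently large $P$, each of the following bounds is achieved by a 2D CNN architecture of size at most $P$, in the sense that every $f$ with $\|f\|_{r,p}\le1$ has such an approximant $h$:
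\begin{align}
\|f-h\|_{s,p}&\le C\big(P^{-1}\log^{D-1}P\big)^{r-s},\label{eq:ra}\\
\|f-h\|_{W^{1,p}(\Omega)}&\le CP^{-(r-1)}\qquad\text{if }r\ge2,\label{eq:rb}\\
\|f-h\|_{s,p}&\le C\big(P^{-1}\log^{D+1}P\big)^{2(r-s)}.\label{eq:rc}
\end{align}
In \eqref{eq:ra} and \eqref{eq:rb} the depth is $\mathcal O(\log P)$, only the readout depends on $f$, and it does so linearly and continuously.

Conversely, consider any architecture of size at most $P$ and its worst-case error on the unit ball of $X^{r,p}(\Omega)$.
\begin{itemize}
\item[(i)] With continuous weight selection, the error is at least $cP^{-(r-s)}$ in $\Wm{s,p}$ and at least $cP^{-(r-1)}$ in $W^{1,p}(\Omega)$. For $p=2$, the error in $\Wm{s,2}$ is at least $c(P^{-1}\log^{D-1}P)^{r-s}$.
\item[(ii)] With arbitrary weights, the error in $\Wm{s,p}$ is at least $cP^{-2(r-s)}$.
\end{itemize}
The same statements hold for fully connected networks in every dimension $D\ge2$.
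\end{theorem}

We now compare these results with the closest earlier work.

For $r=2$, Fang et al.\ \cite{FSXZ} obtained the $L^p$ error $\mathcal O(N^{-2}\log^{3(D-1)}N)$ with 2D CNNs of size $\mathcal O(N\log N)$. Yang and Fan \cite{YF} proved the $L^p$ rate $(WL)^{-2r}$, up to logarithms, for mixed Besov classes and networks of width $W$ and depth $L$. Errors involving derivatives have been studied in isotropic norms: by G\"uhring, Kutyniok and Petersen \cite{GKP} in $W^{s,p}$ for $0\le s\le1$, and, for targets of mixed smoothness, by D\~ung and Nguyen \cite{DN} in $W^{1,p}$ and by Yang and Lu \cite{YL} in $H^1$. Every ReLU network has finite norm in those spaces, so no threshold appears there. To our knowledge, neither density nor rates were known for ReLU networks in mixed norms. Our constants, unlike those of \cite{FSXZ}, are not explicit in $D$.

The irregularity of particular kink functions is well known in quasi-Monte Carlo theory \cite{Owen,GKS}. The negative half of Theorem \ref{thm:closure} covers all CPWL functions and locates the critical fractional order.

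On a cube, one hidden layer is dense in $C$ and $L^p$ \cite{LLPS}, so depth separations in those norms concern efficiency. A separation in density is known in $L^p(\R^D)$, where ridge functions fail to decay \cite{WQ}. The separation in Corollary \ref{cor:thr} occurs on a compact domain and already holds for the target $x_1\cdots x_D$. The fact that depth exactly two suffices in Theorem \ref{thm:closure}(a) uses the recent representation theorem of Brunck, Hertrich, Ruess, Stade and Yehudayoff \cite{BHRSY}. Nothing else in the paper depends on that theorem.

\section{Proofs of Main Results}\label{sec:proof}

The first proposition is the obstruction. It is proved in Appendix \ref{app:obs}.

\begin{proposition}\label{pro:obs}
Let $f\in\Wm{\bm s,p}$ be CPWL.
\begin{itemize}
\item[(a)] If $u\notin\U_{\rm deep}$, then $\Delta^u_af=0$ for all $a$.
\item[(b)] Suppose that near an interior point $z$, $f(x)$ is an affine function plus $\lambda|w\cdot(x-z)|$ with $\lambda\ne0$. Then $\supp w\in\U_{\rm sh}$.
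\end{itemize}
\end{proposition}

For the positive results we round all coordinates with one common threshold and then average. Let $\eta=2^{-m}$ and $\tau\in(0,1)$. For $y\in\R$, let $R_\tau(y)$ be the nearest even multiple of $\eta$ if $\dist(y,2\eta\Z)\le\tau\eta$, and the nearest odd multiple of $\eta$ otherwise. Then $R_\tau$ is nondecreasing, it maps $[0,1]$ into itself, and
\begin{equation}\label{eq:R}
|R_\tau(y)-y|\le\eta,\qquad\int_0^1R_\tau(y)\,d\tau=y,\qquad R_\tau(y+2\eta)=R_\tau(y)+2\eta .
\end{equation}
For $g:\Gamma_\eta\to\R$ define
\begin{equation}\label{eq:I}
I_\eta g(x)=\int_0^1g\big(R_\tau(x_1),\dots,R_\tau(x_D)\big)\,d\tau,\qquad x\in\Omega.
\end{equation}
This function is continuous by dominated convergence, and it equals $g$ on $\Gamma_\eta$. Each mesh cube is cut into $D!$ congruent simplices according to the order of the numbers $\dist(x_i,2\eta\Z)$, and $I_\eta g$ is affine on each of them. Thus $I_\eta g$ is the linear interpolant on a reflected Kuhn triangulation, and \eqref{eq:I} is the formula for the Lov\'asz extension \cite{Lov} on each cube. Kuhn triangulations were used for ReLU approximation by Yarotsky \cite{Y18}, and He, Li and Xu \cite{HLX} identified the bivariate product network as a linear interpolant.

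The next two propositions are proved in Appendix \ref{app:int}.

\begin{proposition}\label{pro:stab}
If $[D]\in\U_{\rm deep}$, there is $\theta\in(0,1)$ such that, for all $g:\Omega\to\R$ and $m\in\N$,
\[
\|g-I_\eta g\|_{\bm s,p}\le C\eta^\theta M(g),\qquad\|I_\eta g\|_{\bm s,p}\le C\eta^{-D}\max_{\Gamma_\eta}|g| .
\]
This also holds for $D=1$.
\end{proposition}

\begin{proposition}\label{pro:exact}
Let $G$ be a network of depth $L$ and size $P$. Then $I_\eta G$ is computed exactly on $\Omega$ by a network of depth $L+\mathcal O(m+D)$ and size $(D+1)(P+L)+\mathcal O(D^2m)$, with absolute implied constants. Its output weights are copies of the output parameters of $G$. Each other parameter is a copy of a hidden parameter of $G$ or a constant depending only on $m$ and $D$.
\end{proposition}

For the rates we use sparse grid splines. Let $B$ be the cardinal B-spline of degree $r$. It is supported on $[0,r+1]$, symmetric about the midpoint, $1$-Lipschitz, and takes values in $[0,1]$. For $l\in\Z_+^D$ put
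\[
B_{l,i}(x)=\prod_{\nu=1}^DB(2^{l_\nu}x_\nu-i_\nu),\qquad -r\le i_\nu<2^{l_\nu}.
\]
Then $M(B_{l,i})\le2^{|l|_1}$. The last proposition is proved in Appendix \ref{app:spl}.

\begin{proposition}\label{pro:spl}
Let $1\le n\le m$ and $\Lambda\subset\{l:|l|_1\le n\}$. Let $F=\sum_{l\in\Lambda}\sum_ic_{l,i}B_{l,i}$ with $|c_{l,i}|\le C$. A network $G$ with $\max_{\Gamma_\eta}|F-G|\le C\eta^{D+1}$ exists in each of the following architectures, which do not depend on the coefficients:
\begin{itemize}
\item[(a)] depth $\mathcal O(m)$ and size $\mathcal O(\sum_{l\in\Lambda}2^{|l|_1}+m^{D+1})$, with fixed hidden layers and output weights linear in $(c_{l,i})$;
\item[(b)] size $\mathcal O(m^{D+1}2^{n/2})$.
\end{itemize}
\end{proposition}

For $\bm t\in(0,1]^D$, let $[f]_{\bm t}$ be the least $M$ such that $\omega_u(f,a)\le M\prod_{i\in u}a_i^{t_i}$ for all $u\subset[D]$ and all $a$. Note that $[f]_{\bm t}\le M(f)$. If $t_i>s_i$ for all $i$, choose $\theta\in(0,1)$ with $(1-\theta)t_i>s_i$ for all $i$. Since also $\omega_u(f,a)\le2^D\|f\|_p$, inserting a weighted geometric mean of the two bounds into \eqref{eq:norm} gives
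\begin{equation}\label{eq:interp}
\|f\|_{\bm s,p}\le C\|f\|_p^\theta\,[f]_{\bm t}^{1-\theta}\le C[f]_{\bm t}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:closure}]
By Lemma \ref{lem:anova}, the spaces $V(\U)$ are closed. By the same lemma and Proposition \ref{pro:obs}(a), each CPWL function of finite norm lies in $V(\U_{\rm deep})$.

Any $f\in\mathcal N_1$ can be written on $\Omega$ as an affine function plus $\sum_j\lambda_j|w_j\cdot x-b_j|$, where $\lambda_j\ne0$ and the hyperplanes $w_j\cdot x=b_j$ are distinct and meet the interior of $\Omega$. If $f$ has finite norm, apply Proposition \ref{pro:obs}(b) at an interior point that lies on the $j$-th hyperplane only. This gives $\supp w_j\in\U_{\rm sh}$. All singletons belong to $\U_{\rm sh}$, so $f\in V(\U_{\rm sh})$.

For the reverse inclusions, Lemma \ref{lem:anova} reduces the problem to functions of $x_u$ with $u$ in the relevant family. The norm of such a function equals its norm on $[0,1]^u$. We may therefore assume $u=[D]$, now allowing $D=1$. By Lemma \ref{lem:spline}(a), it suffices to approximate a product $f$ of univariate Lipschitz functions.

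(a) By Proposition \ref{pro:stab}, $I_\eta f\to f$. Composing $I_\eta f$ with the coordinatewise projection onto $\Omega$ extends it to a CPWL function on $\R^D$. Every such function is computed by a network \cite{ABMM}, and in fact by one with two hidden layers \cite{BHRSY}; see also \cite{Zim}. Lemma \ref{lem:cnn} converts the network into a 2D CNN.

(b) Choose $t_i\in(s_i,1]$ with $\sum_it_i\le1+1/p$. Fix $w\ne0$, put $\beta=|w|_1$, and let $\rho_b(x)=\sigma(w\cdot x-b)$ for $|b|\le\beta$. We claim that $[\rho_b]_{\bm t}$ is bounded uniformly in $b$. The bounds on $\omega_v(\rho_b,a)$ for $|v|\le1$ follow from boundedness and Lipschitz continuity. If $|v|\ge2$, label the two smallest steps $a_1\le a_2$. The mixed difference in these two variables is at most $2\beta a_1$ in absolute value. It vanishes outside the slab $|w\cdot x-b|\le2|w|_\infty a_2$, which has volume at most $4a_2$ in $\Omega$. Each further difference at most doubles the $L^p$ norm. Hence
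\[
\omega_v(\rho_b,a)\le C\beta\,a_1a_2^{1/p}\le C\beta\,a_1^{t_1}a_2^{1+1/p-t_1}\le C\beta\prod_{i\in v}a_i^{t_i},
\]
which proves the claim.

By Taylor's formula, $e^{w\cdot x}$ equals an affine function plus $\int_{-\beta}^\beta\rho_b(x)e^b\,db$ on $\Omega$. The Riemann sums belong to $\mathcal N_1$, converge uniformly, and are bounded in $[\,\cdot\,]_{\bm t}$. By \eqref{eq:interp} they converge in $\Wm{\bm s,p}$. So the closure of $\mathcal N_1$ contains every $\prod_ie^{w_ix_i}$. The closed span of the exponentials in $W^{1,p}(0,1)$ contains the polynomials, by differentiation in $w$, and hence all Lipschitz functions. Since the norm \eqref{eq:norm} is multiplicative on products, $f$ lies in the closure of $\mathcal N_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:thr}]
The inequalities $s<s_{\rm deep}$ and $s<s_{\rm sh}$ say that $[D]$ belongs to the respective family, and then $V(\U)$ is the whole space. Otherwise $\Delta_a^{[D]}f=0$ for each continuous $f\in V(\U)$. If $f$ also vanishes on $\partial\Omega$, then $f(x)=\Delta_x^{[D]}f(0)=0$ at every interior point.
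\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
Take $G^\sharp=I_\eta G$, realized as in Proposition \ref{pro:exact}. Apply Proposition \ref{pro:stab} to the two terms of $f-G^\sharp=(f-I_\eta f)+I_\eta(f-G)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
\emph{Upper bounds.} By Lemma \ref{lem:cnn}, it suffices to construct fully connected networks. Write $f=\sum_lf_l$ with $f_l=\sum_ic_{l,i}B_{l,i}$ as in Lemma \ref{lem:spline}(b), and let $F=\sum_{|l|_1\le n}f_l$. That lemma gives
\[
\|f-F\|_{s,p}^p\le C\sum_{|l|_1>n}2^{sp|l|_1}\|f_l\|_p^p\le C2^{-(r-s)pn}.
\]
The function $F$ has $\mathcal O(2^nn^{D-1})$ bounded coefficients, so $M(F)\le C8^n$. Take $m=\lceil(r+3)n/\theta\rceil$ and $G$ from Proposition \ref{pro:spl}. By Theorem \ref{thm:transfer},
\[
\|F-G^\sharp\|_{s,p}\le C(\eta^\theta8^n+\eta)\le C2^{-rn}.
\]
The size of $G^\sharp$ is $\mathcal O(2^nn^{D-1})$ in case (a) of that proposition and $\mathcal O(2^{n/2}n^{D+1})$ in case (b). Choosing the largest $n$ allowed by $P$ proves \eqref{eq:ra} and \eqref{eq:rc}. The assertions on the depth and the readout follow from Propositions \ref{pro:exact} and \ref{pro:spl}(a).

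For \eqref{eq:rb} we use an energy-based sparse grid, as in \cite{BG,DN}. Put $\kappa(l)=|l|_1-|l|_\infty$, $\Lambda=\{l:|l|_1+\kappa(l)/r\le n\}$ and $F=\sum_{l\in\Lambda}f_l$. The inverse inequality for splines gives
\[
\|f_l\|_{W^{1,p}}\le C2^{|l|_\infty}\|f_l\|_p\le C2^{-(r-1)|l|_1-\kappa(l)}.
\]
At most $D(\kappa+1)^{D-2}$ levels have given values of $|l|_1$ and $\kappa(l)=\kappa$. Summing first over $|l|_1$, and using $\sum_\kappa(\kappa+1)^{D-2}2^{-\kappa/r}<\infty$, we obtain
\[
\sum_{l\in\Lambda}2^{|l|_1}\le C2^n,\qquad\|f-F\|_{W^{1,p}}\le C2^{-(r-1)n}.
\]
Since $r\ge2$, we have $\|F\|_{W^{2,\infty}}\le C8^n$. Take $m=(r+3)n$ and $G$ from Proposition \ref{pro:spl}(a). The standard estimates for linear interpolation on simplices of fixed shape give
\[
\|F-I_\eta G\|_{W^{1,\infty}}\le C\eta8^n+C\eta^{-1}\max_{\Gamma_\eta}|F-G|\le C2^{-rn}.
\]
By Proposition \ref{pro:exact}, $I_\eta G$ has size $\mathcal O(2^n)$. This proves \eqref{eq:rb}.

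\emph{Test functions.} Fix $\psi\in C_c^\infty(0,1)$ with $\psi=0$ on $[0,\frac18]$ and $\psi=1$ on $[\frac14,\frac34]$. For $J\in\N$ and $b\in\R^J$ let
\[
\Psi_b(x)=\sum_{j=0}^{J-1}b_j\,\psi(Jx_1-j)\prod_{i=2}^D\psi(x_i),\qquad\text{so that}\qquad\|\Psi_b\|_{r,p}\le CJ^{r-1/p}|b|_p .
\]
For $\xi=(y,\alpha,x')\in\Xi=[0,\frac18]\times[\frac14,\frac12]\times[\frac14,\frac34]^{D-1}$, put
\[
\ell_j^\xi(g)=g\Big(\frac{j+y+\alpha}{J},x'\Big)-g\Big(\frac{j+y}{J},x'\Big).
\]
Then $\ell_j^\xi(\Psi_b)=b_j$. A change of variables in the term $u=\{1\}$ of \eqref{eq:norm} gives
\begin{equation}\label{eq:test}
\|g\|_{s,p}^p\ge J^{sp-1}\int_\Xi\sum_j|\ell_j^\xi(g)|^p\,d\xi .
\end{equation}
Consequently $\|\Psi_b\|_{s,p}\ge cJ^{-(r-s)}\|\Psi_b\|_{r,p}$. By scaling, also $\|\Psi_b\|_{W^{1,p}}\ge cJ^{-(r-1)}\|\Psi_b\|_{r,p}$.

\emph{Proof of (i).} We use the argument of DeVore, Howard and Micchelli \cite{DHM}. Suppose that $E\subset X^{r,p}(\Omega)$ is a subspace of finite dimension greater than $P$ on which the error norm is at least $\varrho\|\cdot\|_{r,p}$. By the Borsuk--Ulam theorem, some pair $\pm f$ on the unit sphere of $E$ receives the same parameters. One of the two errors is then at least $\varrho$. The space $\{\Psi_b\}$ with $J=P+1$ gives the first two bounds.

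Now let $p=2$. The embedding of $\{f\in H^r(0,1):f(0)=f(1)=0\}$ into $H^s(0,1)$ is compact. So the first space has an orthonormal basis $(\phi_j)$ that is orthogonal in $H^s$, with $\|\phi_j\|_{H^s}$ nonincreasing. The max--min principle and the univariate test functions give $\|\phi_j\|_{H^s}\ge cj^{-(r-s)}$. The products $\prod_i\phi_{j_i}(x_i)$ with $j_1\cdots j_D\le T$ are orthogonal in both mixed norms, and there are at least $cT\log^{D-1}T$ of them. Their span admits $\varrho=cT^{-(r-s)}$. Take $T=CP/\log^{D-1}P$.

\emph{Proof of (ii).} For a small constant $c_0$, the functions $f_b=c_0J^{-r}\Psi_b$ with $b\in\{\pm1\}^J$ lie in the unit ball. Suppose that each has an approximant $h_b$ with error at most $\gamma J^{-(r-s)}$. Call $j$ \emph{wrong} for $(b,\xi)$ if $b_j\ell_j^\xi(h_b)\le0$. In that case $|\ell_j^\xi(f_b-h_b)|\ge c_0J^{-r}$. By \eqref{eq:test}, the number of wrong indices has mean at most $C\gamma^pJ$ over $\xi$. Fix $\gamma$ so that this is at most $J/8$.

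By averaging and Markov's inequality, there is one $\xi$ for which at least half of all $b$ have at most $J/4$ wrong indices. A Hamming ball of radius $J/4$ has at most $2^Je^{-J/8}$ elements. Hence the architecture produces at least $\frac12e^{J/8}$ patterns $(\mathbf 1\{\ell_j^\xi(h)>0\})_j$.

On the other hand, $\ell_j^\xi(h)$ is computed from $j$ and the $P$ parameters by $\mathcal O(P)$ arithmetic operations and comparisons. A class with $P$ real parameters and a membership test of $T$ such operations has VC dimension $\mathcal O(PT)$ \cite{GJ}. By Sauer's lemma there are at most $(eJ/v)^v$ patterns for $J\ge v$, where $v=\lceil CP^2\rceil$. This is a contradiction when $J$ is a sufficiently large constant multiple of $v$. The worst-case error is therefore at least $\gamma J^{-(r-s)}\ge cP^{-2(r-s)}$.
\end{proof}

\section{Conclusion}\label{sec:con}

For $1<p<\infty$, we have determined which functions ReLU networks and 2D CNNs can approximate in fractional Korobov norms. There is one threshold for a single hidden layer and another for all greater depths, and no piecewise linear architecture passes the second. Below it, the optimal power of the size is $r-s$ with continuous weight selection and $2(r-s)$ without it, for $p\ge2$. Together with the $W^{1,p}$ estimate, this answers the question on stronger norms raised in \cite{FSXZ} for finite $p$.

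We have not determined the exact logarithmic factor in \eqref{eq:ra} for $p>2$, or in \eqref{eq:rc}. The rates of shallow networks below $s_{\rm sh}$, and the dependence of the best constants on $D$, also remain open.

\begin{thebibliography}{99}
\bibitem{ABMM} R. Arora, A. Basu, P. Mianjy and A. Mukherjee. Understanding deep neural networks with rectified linear units. \emph{ICLR}, 2018.
\bibitem{BB} M. Blanchard and M. A. Bennouna. Shallow and deep networks are near-optimal approximators of Korobov functions. \emph{ICLR}, 2022.
\bibitem{BHRSY} F. Brunck, C. Hertrich, K. Ruess, J. Stade and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.
\bibitem{BG} H.-J. Bungartz and M. Griebel. Sparse grids. \emph{Acta Numer.}, 13, 2004.
\bibitem{DHM} R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.}, 63, 1989.
\bibitem{DL} R. DeVore and G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
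\bibitem{DP} R. DeVore and V. Popov. Interpolation of Besov spaces. \emph{Trans. Amer. Math. Soc.}, 305, 1988.
\bibitem{DN} D. D\~ung and V. K. Nguyen. Deep ReLU neural networks in high-dimensional approximation. \emph{Neural Netw.}, 142, 2021.
\bibitem{DTU} D. D\~ung, V. Temlyakov and T. Ullrich. \emph{Hyperbolic Cross Approximation}. Birkh\"auser, 2018.
\bibitem{FSXZ} Q. Fang, L. Shi, M. Xu and D.-X. Zhou. Two-dimensional deep ReLU CNN approximation for Korobov functions: a constructive approach. arXiv preprint, 2025.
\bibitem{GJ} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.}, 18, 1995.
\bibitem{GKS} M. Griebel, F. Kuo and I. Sloan. The smoothing effect of the ANOVA decomposition. \emph{J. Complexity}, 26, 2010.
\bibitem{GKP} I. G\"uhring, G. Kutyniok and P. Petersen. Error bounds for approximations with deep ReLU neural networks in $W^{s,p}$ norms. \emph{Anal. Appl.}, 18, 2020.
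\bibitem{HLX} J. He, L. Li and J. Xu. ReLU deep neural networks from the hierarchical basis perspective. \emph{Comput. Math. Appl.}, 120, 2022.
\bibitem{LLPS} M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Netw.}, 6, 1993.
\bibitem{LZ} Y. Li and G. Zhang. Higher order approximation rates for ReLU CNNs in Korobov spaces. arXiv preprint, 2025.
\bibitem{Lov} L. Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}. Springer, 1983.
\bibitem{LSYZ} J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.}, 53, 2021.
\bibitem{MZ} T. Mao and D.-X. Zhou. Approximation of functions from Korobov spaces by deep convolutional neural networks. \emph{Adv. Comput. Math.}, 48, 2022.
\bibitem{MR} S. Mishra and T. K. Rusch. Enhancing accuracy of deep learning algorithms by training with low-discrepancy sequences. \emph{SIAM J. Numer. Anal.}, 59, 2021.
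\bibitem{MD} H. Montanelli and Q. Du. New error bounds for deep ReLU networks using sparse grids. \emph{SIAM J. Math. Data Sci.}, 1, 2019.
\bibitem{Owen} A. Owen. Multidimensional variation for quasi-Monte Carlo. In \emph{Contemporary Multivariate Analysis and Design of Experiments}. World Scientific, 2005.
\bibitem{Suz} T. Suzuki. Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality. \emph{ICLR}, 2019.
\bibitem{Tri} H. Triebel. \emph{Theory of Function Spaces}. Birkh\"auser, 1983.
\bibitem{WQ} M.-X. Wang and Y. Qu. Approximation capabilities of neural networks on unbounded domains. \emph{Neural Netw.}, 145, 2022.
\bibitem{YL} Yahong Yang and Y. Lu. Near-optimal deep neural network approximation for Korobov functions with respect to $L^p$ and $H^1$ norms. \emph{Neural Netw.}, 180, 2024.
\bibitem{YF} Yunfei Yang and J. Fan. Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks. arXiv:2605.31152, 2026.
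\bibitem{Y17} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Netw.}, 94, 2017.
\bibitem{Y18} D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}, 2018.
\bibitem{Zhou} D.-X. Zhou. Universality of deep convolutional neural networks. \emph{Appl. Comput. Harmon. Anal.}, 48, 2020.
\bibitem{Zim} J. P. Zimmermann. Two hidden layers suffice: the caterpillar net. arXiv:2610.26795, 2026.
\end{thebibliography}

\appendix

\section{Basic Network Constructions}\label{app:basic}

Carrying a number through a layer, and taking an absolute value, a minimum or a maximum, each cost $\mathcal O(1)$ parameters. We use three further known constructions.
\begin{itemize}
\item[(N1)] Let $g_m$ be the $m$-fold iterate of the tent map, so that $g_m(y)=\dist(y,2\eta\Z)/\eta$ on $[0,1]$. The function $\sq_m(y)=y-\sum_{j=1}^m4^{-j}g_j(y)$ is the linear interpolant of $y^2$ at the multiples of $\eta$. Both are computed exactly with bounded width and depth $\mathcal O(m)$ \cite{Y17}.
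\item[(N2)] A product of a fixed number of bounded factors can be computed to uniform accuracy $2^{-m}$ with bounded width and depth $\mathcal O(m)$ \cite{Y17}.
\item[(N3)] For each $J$ there is an architecture of bounded width and depth $\mathcal O(\sqrt J)$ that realizes every map $\{0,\dots,J-1\}\to\{0,1\}$ \cite{LSYZ}.
\end{itemize}

\begin{lemma}\label{lem:cnn}
Let $D=d^2$. A network of depth $L$ and size $P$ agrees on $\Omega$ with a 2D CNN of depth $L+d-1$ and size at most $P+d^3$, for any kernel size and either padding. The output parameters of the network become the readout of the CNN.
\end{lemma}
\begin{proof}
Use one channel for each pixel $(i,j)$. As in \cite{FSXZ}, a kernel whose only nonzero entry is a $1$ at a position in $\{-1,0\}^2$ moves the image down, right, diagonally, or not at all. With $d-1$ such layers, channel $(i,j)$ brings $x_{i,j}$ to position $(d,d)$. The values are nonnegative, so $\sigma$ does not change them. Now apply the layers of the network across the channels, using only the central entry of each kernel, and read out at position $(d,d)$. No value used by the readout depends on a padded entry.
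\end{proof}

\section{Proof of Proposition \ref{pro:obs}}\label{app:obs}

In the next two lemmas $g$ is a continuous function on $[0,1]^n$ with $n\ge2$, and $\Delta_a$ is the mixed difference in all $n$ variables. It annihilates affine functions. Let $\mathcal E(g)$ be the term of \eqref{eq:norm} belonging to $u=[n]$.

We say that $g$ has a \emph{singular face of dimension $e$} if, for some interior point $z$ and all small $y$, $g(z+y)$ is an affine function of $y$ plus $\varphi(y)$, where $\varphi:\R^n\to\R$ has the following properties. It is continuous and positively homogeneous of degree one. It is invariant under translation by a subspace $E$ of dimension $e$. Finally, $\Delta_a\varphi(y)\ne0$ for some $y\in\R^n$ and $a\in(0,\infty)^n$.

\begin{lemma}\label{lem:scale}
If $g$ has a singular face of dimension $e$ and $\mathcal E(g)<\infty$, then $\sum_{i=1}^ns_i<1+(n-e)/p$.
\end{lemma}
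\begin{proof}
By invariance and continuity, there are open balls $Y\subset E^\perp$ and $A\subset(0,\infty)^n$ such that $|\Delta_a\varphi(y)|\ge c_1>0$ for $y\in Y$ and $a\in A$. Shrink $A$ so that the sets $2^{-j}A$ are pairwise disjoint. Let $Z$ be a small ball in $E$ centred at $0$. For all large $j$, homogeneity and invariance give
\[
|\Delta_ag(x)|\ge c_12^{-j}\qquad\text{for }a\in2^{-j}A,\quad x\in z+Z+2^{-j}Y .
\]
This set of points $x$ has volume $c_22^{-j(n-e)}$. The integral of $\prod_ia_i^{-1-ps_i}$ over $2^{-j}A$ is $c_32^{jp\sum_is_i}$. Here $c_2,c_3>0$ do not depend on $j$. Thus $\mathcal E(g)<\infty$ forces the series $\sum_j2^{j(p\sum_is_i-p-n+e)}$ to converge.
\end{proof}

\begin{lemma}\label{lem:edge}
If $g$ is CPWL and $\Delta_ag(x)\ne0$ for some $x,a$, then $g$ has a singular face of dimension one.
\end{lemma}
\begin{proof}
Fix a finite hyperplane arrangement on whose cells $g$ is affine, and let $S$ be its finite set of vertices. Let $z\notin S$ be an interior point of the cube. Some vector $w\ne0$ is parallel to all hyperplanes of the arrangement through $z$. For small $y$, $g(z+y)-g(z)$ agrees with a continuous function $\chi$ that is linear on each closed cone cut out by these hyperplanes, translated to the origin. Every such cone contains $\R w$, so $\chi(y+tw)=\chi(y)+t\chi(w)$ for all real $t$. After subtracting a linear function we obtain a homogeneous function $\varphi_z$ invariant under $\R w$. If some $\varphi_z$ has a nonzero mixed difference, we are done.

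Suppose that none has. For a box $Q=\prod_i[x_i,x_i+a_i]$ put $\mu(Q)=\Delta_ag(x)$. This quantity is additive when $Q$ is cut by a coordinate hyperplane, and it is continuous in $x$ and $a$. By assumption, each interior point outside $S$ has a neighbourhood in which $\mu$ vanishes on all boxes. By compactness and subdivision, $\mu(Q)=0$ for each closed box in the open cube that avoids $S$.

An arbitrary box in the cube can be cut into finitely many boxes with no point of $S$ in their interiors. Each piece is a limit of closed boxes contained in its interior, so $\mu$ vanishes on it by continuity. Hence $\mu=0$, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:obs}]
Let $v\subset[D]$ with $|v|\ge2$. Fixing the variables outside $v$ gives a CPWL function $g$ on $[0,1]^v$, which we call a slice. By Fubini's theorem, $\mathcal E(g)<\infty$ for almost every slice.

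(a) Take $v=\{i\in u:s_i>1/p\}$. Since $u\notin\U_{\rm deep}$,
\begin{equation}\label{eq:bad}
\sum_{i\in v}s_i\ge1+\frac{|v|-1}{p},
\end{equation}
and $|v|\ge2$ because $p>1$ and $s_i<1$. If some $\Delta_a^vf(x)$ were nonzero, then by continuity the slices with a nonzero mixed difference would form a set of positive measure. One of them would have $\mathcal E(g)<\infty$, and Lemmas \ref{lem:scale} and \ref{lem:edge} would contradict \eqref{eq:bad}. So all differences $\Delta^v_af$ vanish, and hence so do all $\Delta_a^uf$.

(b) Let $v=\supp w$. We may assume $|v|\ge2$. In the sense of distributions,
\[
\Big(\prod_{i\in v}\partial_i\Big)|w\cdot y|=2\Big(\prod_{i\in v}w_i\Big)\delta^{(|v|-2)}(w\cdot y)\ne0 ,
\]
so $|w\cdot y|$ has a nonzero mixed difference in these variables. Every slice close to the one through $z$ therefore has a singular face of dimension $|v|-1$. Lemma \ref{lem:scale} gives $\sum_{i\in v}s_i<1+1/p$.
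\end{proof}

\begin{remark}[The tree product network]\label{rem:tree}
For $d\ge2$ a power of two, the product network of \cite{FSXZ} is a binary tree of gates
\[
\prd_n(x,y)=2\big(\sq_n(\tfrac{x+y}2)-\sq_n(\tfrac x2)-\sq_n(\tfrac y2)\big).
\]
Let $n\ge3$. A gate is nondecreasing in each argument by convexity of $\sq_n$, and $\prd_n(x,1)=x$, so its output is at most either input. It is strictly increasing in one argument when the other exceeds $1/4$. Hence the two inputs $A,A'$ of the root, which depend on disjoint sets of pixels, are strictly increasing in all their variables wherever they exceed $1/4$. Each takes all but finitely many values of $[0,1]$ at interior points of its affine pieces. Choose such points with $A=\alpha$ and $A'=1-\alpha$, where $\alpha\in(\frac14,\frac34)$ is not dyadic. Nearby, the network is an affine function plus a nonzero multiple of $|A+A'-1|$, and this kink involves all $D$ pixels. By Proposition \ref{pro:obs}(b), the norm of the network is infinite for $s\ge s_{\rm sh}$.
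\end{remark}

\section{Proofs of Propositions \ref{pro:stab} and \ref{pro:exact}}\label{app:int}

\begin{proof}[Proof of Proposition \ref{pro:stab}]
Since $[D]\in\U_{\rm deep}$, there are $\gamma_i>0$ with $\sum_i\gamma_i=1$ and
\[
t_i:=\frac1p+\Big(1-\frac1p\Big)\gamma_i>s_i\qquad\text{for all }i.
\]
Let $M_\eta(g)$ be the least constant in \eqref{eq:M} when $x\in\Gamma_\eta$ and the steps are multiples of $\eta$. We show that
\begin{equation}\label{eq:key}
[I_\eta g]_{\bm t}\le M_\eta(g).
\end{equation}
The case $u=\emptyset$ is clear. For $u\ne\emptyset$ put $\delta_i(\tau,y)=R_\tau(y+a_i)-R_\tau(y)\ge0$. The mixed difference of the integrand in \eqref{eq:I} is a mixed difference of $g$ on the grid, with steps $\delta_i(\tau,x_i)$. Therefore, on $\Omega_a$,
\[
|\Delta_a^uI_\eta g(x)|\le M_\eta(g)H(x),\qquad H(x)=\int_0^1\prod_{i\in u}\delta_i(\tau,x_i)\,d\tau .
\]
By \eqref{eq:R}, $\delta_i$ has mean $a_i$ in each of its two arguments separately:
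\[
\int_0^1\delta_i(\tau,y)\,d\tau=a_i,\qquad\int_0^1\delta_i(\tau,y)\,dy=a_i .
\]
The second identity holds because $R_\tau(y)-y$ has period $2\eta$, which divides $1$. On $\Omega_a$ every $\delta_i$ is at most $1$, so the first identity gives $H\le\min_{i\in u}a_i$ there. The second gives $\int_\Omega H=\prod_{i\in u}a_i$. Hence
\[
\|H\|_{L^p(\Omega_a)}\le\Big(\min_{i\in u}a_i\Big)^{1-1/p}\prod_{i\in u}a_i^{1/p}\le\prod_{i\in u}a_i^{t_i},
\]
where we used $a_i\le1$ and $\sum_{i\in u}\gamma_i\le1$. This proves \eqref{eq:key}.

It follows that $[g-I_\eta g]_{\bm t}\le2M(g)$. Also $\|g-I_\eta g\|_\infty\le D\eta M(g)$ by \eqref{eq:R}. Now \eqref{eq:interp} gives the first assertion. The second follows from \eqref{eq:interp}, \eqref{eq:key} and $M_\eta(g)\le(2/\eta)^D\max_{\Gamma_\eta}|g|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:exact}]
Let $\tau_1\le\dots\le\tau_D$ be the numbers $g_m(x_1),\dots,g_m(x_D)$ in increasing order, and put $\tau_0=0$, $\tau_{D+1}=1$. For $\tau\in(\tau_j,\tau_{j+1})$, the vector $(R_\tau(x_i))_i$ is a fixed grid point $v_j$. If the interval is empty, choose $v_j\in\Gamma_\eta$ arbitrarily. With $\lambda_j=\tau_{j+1}-\tau_j$,
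\begin{equation}\label{eq:bary}
I_\eta G(x)=\sum_{j=0}^D\lambda_jG(v_j).
\end{equation}
The points $v_j$ jump as $x$ varies, so a network cannot compute them. We compute the products $\lambda_jv_j$ instead.

Let $S$ be the linear interpolant of $y^2$ at the points of $2\eta\Z$, so that $S(y)=4\sq_m(|y|/2)$ for $|y|\le2$. We claim that for $y,t\in[0,1]$,
\begin{equation}\label{eq:Phi}
\Phi(y,t):=\int_0^tR_\tau(y)\,d\tau=\frac{S(y+t\eta)-S(y-t\eta)}{4\eta}.
\end{equation}
Write $y=\eta(2q+z)$ with $q\in\Z$ and $|z|\le1$. By the definition of $R_\tau$, the integral is
\[
\eta\big(2qt+\operatorname{sgn}(z)\min\{|z|,t\}\big).
\]
For $|\zeta|\le2$ we have $S(\eta(2q+\zeta))=\eta^2(4q^2+4q\zeta+2|\zeta|)$. So the right side of \eqref{eq:Phi} is $\eta\big(2qt+\frac12(|z+t|-|z-t|)\big)$, which is the same number. Consequently
\[
(\lambda_jv_j)_i=\Phi(x_i,\tau_{j+1})-\Phi(x_i,\tau_j).
\]

We compute the $g_m(x_i)$ by (N1), sort them by $D$ rounds of adjacent minimum and maximum operations, and then evaluate $\mathcal O(D^2)$ copies of $S$. This produces a layer holding all the nonnegative numbers $\lambda_j$ and $(\lambda_jv_j)_i$, at depth $\mathcal O(m+D)$ and size $\mathcal O(D^2m)$.

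Finally, define a network $\widetilde G(\lambda,y)$ for $\lambda\ge0$ as follows. Carry $\lambda$ through the layers of $G$ in one extra neuron, and replace each bias $b$, including the output bias, by $b\lambda$. Its size is at most $P+L$. Since $\sigma(\lambda t)=\lambda\sigma(t)$, induction over the layers gives $\widetilde G(\lambda,\lambda v)=\lambda G(v)$ for all $\lambda\ge0$, including $\lambda=0$. By \eqref{eq:bary},
\[
I_\eta G(x)=\sum_{j=0}^D\widetilde G(\lambda_j,\lambda_jv_j),
\]
and $D+1$ parallel copies of $\widetilde G$ complete the construction.
\end{proof}

\section{Proof of Proposition \ref{pro:spl}}\label{app:spl}

The spline $B$ is a fixed linear combination of the functions $\sigma(t-j)^r$, $0\le j\le r+1$. By (N2), $\prod_\nu B(y_\nu)$ can therefore be computed on $[0,r+1]^D$ to accuracy $\eta^{D+3}$ with bounded width and depth $\mathcal O(m)$. There are $\mathcal O(n^D)$ levels and at most $C4^n\le C\eta^{-2}$ coefficients.

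\begin{proof}[Proof of (a)]
We let splines with nonoverlapping supports share one product network. For $l\in\Lambda$ and $e\in\{0,\dots,r\}^D$ put
\[
W_{l,e}(x)=\prod_{\nu=1}^DB\big(\dist(2^{l_\nu}x_\nu-e_\nu,(r+1)\Z)\big).
\]
The distances are rescaled sawtooth functions, which (N1) computes exactly with depth $\mathcal O(n)$. So $W_{l,e}$ has an approximant $\widetilde W_{l,e}$ of size $\mathcal O(m)$ and uniform error $\eta^{D+3}$.

Given $i$, let $e\equiv i\pmod{r+1}$, put $y_\nu=2^{l_\nu}x_\nu-i_\nu$, and define
\[
T_{l,i}(x)=\sigma\Big(\min_\nu\min\{y_\nu,\,r+1-y_\nu\}\Big).
\]
If $y\in[0,r+1]^D$, then $W_{l,e}=B_{l,i}$ by the symmetry of $B$. Moreover $B_{l,i}\le T_{l,i}$ there, because $B$ is $1$-Lipschitz, at most $1$, and zero at $0$ and $r+1$. For other $y$ we have $B_{l,i}=T_{l,i}=0\le W_{l,e}$. Thus $B_{l,i}=\min\{W_{l,e},T_{l,i}\}$ on $\Omega$. Take
\[
G=\sum_{l,i}c_{l,i}\min\{\widetilde W_{l,e},T_{l,i}\}.
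\]
Each term has error at most $C\eta^{D+3}$. The functions $\widetilde W_{l,e}$ together cost $\mathcal O(m^{D+1})$ parameters. We carry $x$ alongside them and form the $T_{l,i}$ only in the last $\mathcal O(1)$ layers, so each term costs $\mathcal O(1)$ further parameters.
\end{proof}

\begin{proof}[Proof of (b)]
For $y\in\eta\Z$, the indicator of $y\ge2^j$ equals $\sigma((y-2^j)/\eta+1)-\sigma((y-2^j)/\eta)$. By successive subtraction of binary digits, a network of bounded width and depth $\mathcal O(n)$ computes, for $x\in\Gamma_\eta$, the integer part $k_l$ and fractional part $z_l$ of the vector $(2^{l_\nu}x_\nu)_\nu$. Setting coefficients outside their index range to zero, we have
\[
F(x)=\sum_{l\in\Lambda}\ \sum_{e\in\{0,\dots,r\}^D}c_{l,k_l-e}\prod_\nu B(z_{l,\nu}+e_\nu).
\]
Round the coefficients to multiples of $\eta^{D+3}$. After a constant shift, each is a nonnegative number with $\mathcal O(m)$ binary digits. For each $(l,e)$, the vector $k_l$ takes $\mathcal O(2^n)$ values, which an affine map enumerates. By (N3), $\mathcal O(m)$ parallel networks of bounded width and depth $\mathcal O(2^{n/2})$ retrieve the rounded coefficient. We multiply it by the spline value using (N2). Each of the $\mathcal O(n^D)$ terms then has error $\mathcal O(\eta^{D+3})$ and size $\mathcal O(m2^{n/2})$.
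\end{proof}

\section{Technical Lemmas}\label{app:tech}

\begin{lemma}\label{lem:anova}
Let $\U$ be closed under taking subsets. Then $V(\U)$ is closed in $\Wm{\bm s,p}$, and the summands $f_u$ of each of its elements can be chosen in $\Wm{\bm s,p}$. A continuous $f\in\Wm{\bm s,p}$ with $\Delta_a^uf=0$ for all $u\notin\U$ and all $a$ belongs to $V(\U)$.
\end{lemma}
\begin{proof}
Let $E_i$ average over $x_i$. By Jensen's inequality, $E_i$ is a contraction for \eqref{eq:norm}. The ANOVA projections $\Pi_u=\prod_{i\in u}(I-E_i)\prod_{i\notin u}E_i$ are therefore bounded. They sum to the identity, and $\Pi_uf$ depends only on $x_u$. If $u\notin\U$ and $v\in\U$, then $u\not\subset v$, so $\Pi_u$ annihilates functions of $x_v$. Hence $V(\U)=\bigcap_{u\notin\U}\ker\Pi_u$, which proves the first two claims. For the last, note that $\prod_{i\in u}(I-E_i)f$ is an average of signed mixed differences in the variables $u$.
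\end{proof}

\begin{lemma}\label{lem:spline}
\begin{itemize}
\item[(a)] Finite sums of products of univariate Lipschitz functions are dense in $\Wm{\bm s,p}$.
\item[(b)] Let $p\ge2$, $0<s<1$ and $\|f\|_{r,p}\le1$. Then $f=\sum_lf_l$ with $f_l=\sum_ic_{l,i}B_{l,i}$, where the $c_{l,i}$ are continuous linear functionals of $f$ and $|c_{l,i}|\le C$. For every set $\Lambda$ of levels,
\[
\sum_l2^{rp|l|_1}\|f_l\|_p^p\le C,\qquad\Big\|\sum_{l\in\Lambda}f_l\Big\|_{s,p}^p\le C\sum_{l\in\Lambda}2^{sp|l|_1}\|f_l\|_p^p .
\]
\end{itemize}
\end{lemma}
\begin{proof}
We use the following univariate facts \cite{DP}, \cite[Chapters 5 and 12]{DL}. Let $S_j$ be the span of the functions $B(2^j\cdot-i)$ on $[0,1]$. The B-spline coefficients of $g\in S_j$ are bounded by $C2^{j/p}\|g\|_p$. There are uniformly bounded linear operators $Q_j:L^p\to S_j$ that converge strongly to the identity. Put $q_0=Q_0$ and $q_j=Q_j-Q_{j-1}$. For $0<\alpha<r+1/p$ and $g_j\in S_j$,
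\begin{equation}\label{eq:DP}
\sum_j2^{j\alpha p}\|q_jg\|_p^p\le C\|g\|_{B^\alpha_{p,p}}^p,\qquad\Big\|\sum_jg_j\Big\|_{B^\alpha_{p,p}}^p\le C\sum_j2^{j\alpha p}\|g_j\|_p^p .
\end{equation}
Moreover $B^s_{p,p}=W^{s,p}$ for $0<s<1$, and $W^{r,p}$ embeds in $B^r_{p,p}$ for $p\ge2$ \cite{Tri}.

The $p$-th power of either mixed norm is a sum of integrals of $p$-th powers of univariate norms in $x_i$, applied to differences or derivatives of $f$ in the other variables. Linear operations in different variables commute. By Fubini's theorem, the univariate inequalities may thus be applied in one variable at a time.

(a) Take $r=1$. By \eqref{eq:DP}, the $Q_j$ are uniformly bounded on $W^{s_i,p}(0,1)$ and converge strongly to the identity there. By dominated convergence, the same holds for $Q_j$ acting in the variable $x_i$ on $\Wm{\bm s,p}$. Hence $Q_j\otimes\dots\otimes Q_jf\to f$, and these functions have the required form.

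(b) Take $f_l=q_{l_1}\otimes\dots\otimes q_{l_D}f$. The first estimate follows by applying the first inequality of \eqref{eq:DP} with $\alpha=r$ in each variable. In particular $\sum_lf_l$ converges absolutely in $L^p$, and its sum is $f$. The second estimate follows in the same way from the second inequality with $\alpha=s$, first for finite $\Lambda$ and then by passing to the limit. Finally, $|c_{l,i}|\le C2^{|l|_1/p}\|f_l\|_p\le C$.
\end{proof}

\end{document}
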